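# How Many Nuisance Functions Does Debiased Machine Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double/debiased machine learning (DML) fits a list of nuisance functions and inserts the fits into a Neyman orthogonal score. The list is not unique, different lists come with different rate conditions, and existing optimality results take the list as given. We ask how short the list can be, and how weak its rate conditions can be, when both the list and the estimator may be chosen freely. For a smooth average $\theta_0=\mathrm E f(\mathrm E[R\mid X])$, the answer comes from the Hessian of $f$. Let $r$ be its rank, and let $p$ be the larger of its numbers of positive and negative eigenvalues. Locally, there is an efficient orthogonal score with exactly $r$ nuisance functions. Conversely, take any Lipschitz functions of the conditional law, known up to root mean square errors $\delta_1\le\delta_2\le\cdots$, and count a missing function as having error one. Then every estimator has worst-case median bias of order at least $\min\{\delta_1,\max(\delta_p^2,\ \delta_1\delta_r,\ \delta_2\delta_{r-1},\ldots)\}$. Fewer than $r$ functions therefore cannot improve on the plug-in rate. The bound is attained for a class that includes quadratic functionals and treatment contrasts. Its proof rests on a Borsuk–Ulam theorem for binary trees. In each of the five problems studied by Chernozhukov et al. (2018), the least number of functions is exactly two, and no reparametrization weakens the product condition. These problems include the average and local average treatment effects, for which they fit three and five functions.

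## 1. Introduction and Motivation

### 1.1. Motivation

Chernozhukov et al. (2018), henceforth CCDDHNR, obtain root-$N$ inference on a parameter $\theta_0$ by fitting nuisance functions with machine learning and inserting them into an orthogonal score. Their lead example involves two prediction problems, which gives "double" machine learning its name. The count is not always two, however. Counting real-valued functions of the controls $X$, their scores use the numbers in the middle column below.

| Parameter | Functions in CCDDHNR | Least possible (Section 4) |
|---|---|---|
| Partially linear regression coefficient | 2 | 2 |
| Partially linear IV coefficient | 2 or 3 | 2 |
| Average treatment effect (ATE) | 3 | 2 |
| Average effect on the treated (ATTE) | 2 | 2 |
| Local average treatment effect (LATE) | 5 | 2 |

The rate conditions vary too. Their two scores for partially linear regression have the same influence function, but they use different nuisance functions and require different conditions. The nuisance functions are thus a choice made by the analyst. This paper asks what the best choice can achieve.

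**Example 1.1** (Average Treatment Effect). Let $D$ be a binary treatment, with $m_0(X)=\mathrm E[D\mid X]$ and $g_0(a,X)=\mathrm E[Y\mid D=a,X]$. The usual score for $\theta_0=\mathrm E[g_0(1,X)-g_0(0,X)]$ uses $m_0$, $g_0(1,\cdot)$ and $g_0(0,\cdot)$. The score

$$
\psi(W;\theta,\eta)=\frac{D-m(X)}{m(X)\{1-m(X)\}}\,\{Y-g(X)\}-\theta,\qquad \eta=(m,g),
\tag{1.1}
$$

uses only two functions. It is orthogonal and efficient when the true value of $g$ is taken to be

$$
g_0^*(X)=\{1-m_0(X)\}\,g_0(1,X)+m_0(X)\,g_0(0,X).
$$

The weights are the reverse of those in $\mathrm E[Y\mid X]$. The conditional treatment effect need not be learned, even consistently. Could one well-chosen function suffice? Could a different pair, or a longer list, tolerate errors whose product exceeds $N^{-1/2}$? We show that the answer to both questions is no. We also show that every list that removes first-order bias must determine both $m_0$ and $g_0^*$. ∎

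**Shortening the List.** Write the target as $\theta_0=\mathrm E f(\mu_0(X))$, where $\mu_0(X)=\mathrm E[R\mid X]$ is a vector of regressions. The influence function depends on $\mu_0(X)$ only through the tangent plane of $f$ at that point. If the Hessian of $f$ has rank $r$, the tangent planes form an $r$-dimensional family. Taking coordinates on this family as the nuisance parameter gives an orthogonal score with $r$ functions. In Example 1.1, $\mu_0$ has three components and $r=2$.

**A Barrier That No List Avoids.** Our main result is a lower bound that holds for all lists at once. The list may be long, nonlinear, nonsmooth and dependent on $N$. Order its errors as $\delta_1\le\delta_2\le\cdots$, and suppose that none is below $N^{-1/2}$. Centered normal inference then requires

$$
\delta_j\,\delta_{r+1-j}=o(N^{-1/2})\qquad\text{for every } j=1,\ldots,r.
\tag{1.2}
$$

For $r=2$, this is the product condition of CCDDHNR. In general, it implies that the $r$ smallest errors have geometric mean $o(N^{-1/4})$. Reparametrization can shift accuracy from one function to another, but it cannot relax this overall requirement.

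**The Role of Topology.** For linear lists, (1.2) comes from counting dimensions. In $\mathbb R^r$, the $j-1$ most accurate functions are constant on a subspace of dimension at least $r-j+1$. The $r-j$ most accurate are constant on a subspace of dimension at least $j$. A nondegenerate Hessian cannot make these two subspaces orthogonal, and the resulting cross term is a bias of size $\delta_j\delta_{r+1-j}$. For a general list there are no such subspaces, and level sets can be very irregular. We replace the subspaces by a finite tree of points, whose existence follows from a theorem of Borsuk–Ulam type.

### 1.2. Literature Overview

The closest work concerns structure-agnostic lower bounds, in which only the errors of the nuisance fits are known. Balakrishnan, Kennedy and Wasserman (2023) introduced this framework. Jin and Syrgkanis (2025) proved that DML is rate optimal for a broad class of functionals, given fits of a regression and its Riesz representer. These results fix the nuisance functions and optimize over estimators, whereas we optimize over both. In one respect the bounds of Jin and Syrgkanis are stronger: they hold at a prescribed fit, while ours selects an unfavorable fit. Our random mixtures over small cells are a standard device, used in these papers and in Robins et al. (2009).

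Other methods weaken the rate conditions by using more than error rates. They exploit smoothness (Robins et al., 2008), restrictions on the treatment noise (Mackey, Syrgkanis and Zadik, 2018), or the learner's function class (Gu et al., 2026). Our bounds do not restrict such uses of additional information.

Particular short scores are known, and we claim no novelty for formula (1.1). It rearranges the influence function of Hirano, Imbens and Ridder (2003), and it is an instance of the correction in Newey (1994) and Chernozhukov et al. (2022). With a known propensity score, $g_0^*$ appears in Wu and Gagnon-Bartsch (2018). Rotnitzky, Smucler and Robins (2021) characterize the parameters whose bias is an exact product of two errors. Young and Shah (2024) describe the robust influence functions available when specified regressions can be learned. To our knowledge, the least number of nuisance functions and the weakest conditions over all choices of them have not been determined.

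Three ideas come from other fields. The structure of functions with degenerate Hessians, used in Lemma 2.1, is classical (Hartman and Nirenberg, 1959). Counting the quantities needed to evaluate a functional is the subject of elicitation complexity (Frongillo and Kash, 2021), and Borsuk–Ulam lower bounds are familiar in approximation theory (DeVore, Howard and Micchelli, 1989). Finally, the action of tree automorphisms in Lemma A.3 comes from Gromov (2003) and Memarian (2011). We adapt it so that the last branching takes place within the span of the earlier ones.

**Plan of the Paper.** Section 2 constructs short scores. Section 3 gives the general upper and lower bounds. Section 4 treats the models of CCDDHNR. Proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{P,2}$ for the $L^2(P)$ norm. A prime denotes transposition, and $a\wedge b=\min(a,b)$. The sample $W_1,\ldots,W_N$ is i.i.d. The DML estimator $\tilde\theta_0$ uses a fixed number of folds, fits the nuisance functions outside each fold, and solves the pooled estimating equation.

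## 2. Construction of Orthogonal Scores with Few Nuisance Functions

### 2.1. Framework

**Assumption 2.1** (Smooth Average of Regressions). The data are $W=(R,X)$, where $X\in[0,1]^{d_X}$ and $R$ takes values in a known bounded set $\mathcal R\subset\mathbb R^d$. The model $\mathcal P$ consists of all laws under which $\mu_0(X)=\mathrm E_P[R\mid X]$ lies in a given bounded open set $\Omega$. The function $f$ is Lipschitz and three times continuously differentiable on $\Omega$. The target is $\theta_0=\theta(P)=\mathrm E_Pf(\mu_0(X))$.

The efficient influence function in this model is (Newey, 1994)

$$
\psi_0(W)=f(\mu_0(X))+\nabla f(\mu_0(X))'\{R-\mu_0(X)\}-\theta_0 .
$$

**Definition 2.1** (**Nuisance List**). Fix $L>0$. A nuisance list of length $k$ is a map $\phi:\Omega\to\mathbb R^k$ with $L$-Lipschitz components. Its nuisance functions are $\eta_{0j}(x)=\phi_j(\mu_0(x))$, $j=1,\ldots,k$.

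The constant $L$ fixes the units in which errors are measured. Any Lipschitz map becomes a list after rescaling.

**Definition 2.2** (**Rank and Index**). Fix $\mu^*\in\Omega$ with $\nabla^2f(\mu^*)\ne0$. The rank $r$ is the rank of $\nabla^2f(\mu^*)$. The index $p$ is the larger of its numbers of positive and negative eigenvalues.

Our scores have the form $\psi(W;\theta,\eta)=S(R,\eta(X))-\theta$, with $S$ affine in its first argument. We seek $S$ and $\phi$ such that

$$
|S(\mu,a)-f(\mu)|\le C\,|a-\phi(\mu)|^2 .
\tag{2.1}
$$

Since $\mathrm E_P\psi(W;\theta_0,\eta)=\mathrm E_P[S(\mu_0(X),\eta(X))-f(\mu_0(X))]$, this inequality gives both the moment condition and Neyman orthogonality. It also shows that $S(\cdot,\phi(\mu))$ is the tangent plane of $f$ at $\mu$. Hence $\psi(W;\theta_0,\eta_0)=\psi_0(W)$.

### 2.2. General Functionals

**Lemma 2.1** (**An Orthogonal Score with $r$ Functions**). *Suppose that Assumption 2.1 holds and that $\nabla^2f$ has rank $r$ throughout a neighborhood of $\mu^*$. Then there exist an open ball $\Omega^*$ around $\mu^*$, a compact convex set $T\subset\mathbb R^r$, a Lipschitz map $\phi:\Omega^*\to T$, and a function $S$, affine in $\mu$ and twice continuously differentiable in $a$, such that (2.1) holds on $\Omega^*\times T$.*

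The rank condition holds at any point where the rank is maximal.

**Remark 2.1** (Identification of the Short List). The function $\eta_0$ solves the $r$ conditional moment restrictions $\mathrm E[\partial_aS(R,\eta_0(X))\mid X]=0$, and the proof shows that their Jacobian is nonsingular. So $\eta_0$ is identified without reference to the other components of $\mu_0$.

### 2.3. Split Functionals

Many parameters are affine in some regressions once the others are fixed. For these the construction is global and allows unequal rates.

**Definition 2.3** (**Split Functional**). Let $q=r-p$. We call $f$ split if, after an invertible linear transformation of $R$, we can write $\mu=(u,v)$, where $u$ ranges in a compact convex set $U\subset\mathbb R^p$ and

$$
f(u,v)=b_0(u)+b(u_1,\ldots,u_q)'v.
\tag{2.2}
$$

Here $b_0$ and $b$ are three times continuously differentiable near $U$.

Every non-affine quadratic $f$ is split: diagonalize it and write $q$ differences of squares as products. Also, if $f(u,v)=b_0(u)+b(u)'v$ with $u\in\mathbb R^s$, and $\partial b/\partial u$ has rank $s$ at $\mu^*$, then $f$ is split with $p=q=s$. Indeed, in suitable linear coordinates its Hessian form is $u'Au+2u'v_{(1)}=2u'(v_{(1)}+Au/2)$, where $v_{(1)}\in\mathbb R^s$.

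For a split $f$, put $h_i=\partial f/\partial u_i$ and order the list as

$$
\phi=(u_1,\ldots,u_p,\ h_q,\ldots,h_1).
$$

Thus $u_i$ has position $i$ and $h_i$ has position $r+1-i$. Let $T$ be the product of $U$ and a compact box containing the range of $(h_q,\ldots,h_1)$. For $a=(\tilde u,\tilde h)\in T$, define

$$
S(\mu,a)=b_0(\tilde u)+b(\tilde u)'v+\sum_{i\le q}\tilde h_i\,(u_i-\tilde u_i)+\sum_{q<i\le p}\partial_ib_0(\tilde u)\,(u_i-\tilde u_i).
$$

**Lemma 2.2** (**Orthogonal Scores for Split Functionals**). *Under Assumption 2.1, if $f$ is split, then on $\Omega\times T$,*

$$
|S(\mu,a)-f(\mu)|\le C|\tilde u-u|^2+\sum_{i\le q}|\tilde u_i-u_i|\,|\tilde h_i-h_i(\mu)|.
$$

Two rounds of regressions deliver this list. Write $R=(R_u,R_v)$. First regress $R_u$ on $X$ to obtain $\hat u$. Then regress $\partial_ib_0(\hat u)+\partial_ib(\hat u)'R_v$ on $X$, for $i\le q$. The target of the second regression is within $C|\hat u-u_0|$ of $h_i(\mu_0)$.

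**Example 2.1** (Treatment Contrasts). Let $D\in\{0,\ldots,J\}$ have propensities $m_0,\ldots,m_J$ bounded away from zero, and let $v_a=\mathrm E[1\{D=a\}Y\mid X]$. A contrast corresponds to $f=\sum_ac_av_a/m_a$. If all $c_a\ne0$, the criterion above applies with $u=(m_1,\ldots,m_J)$. Hence $f$ is split, with $p=J$ and $r=2J$. ∎

## 3. Optimal Nuisance Lists and Their Rate Conditions

Throughout, $0<\delta_1\le\cdots\le\delta_k\le1$, and we set $\delta_j=1$ for $j>k$. Define

$$
\Pi(\delta)=\max\Big\{\delta_p^2,\ \max_{1\le j\le r}\delta_j\delta_{r+1-j}\Big\},\qquad \Lambda(\delta)=\delta_1\wedge\Pi(\delta).
$$

### 3.1. DML with a Short Score

**Theorem 3.1** (**Properties of DML with $r$ Nuisance Functions**). *Use the score of Lemma 2.1 with $\Omega=\Omega^*$, or the score of Lemma 2.2, under the respective hypotheses. Suppose that the fits take values in $T$ and satisfy $\|\hat\eta_j-\eta_{0j}\|_{P,2}\le\delta_j$ for $j\le r$ with probability tending to one, where $\delta_r\to0$. Suppose that $\delta_r^2=o(N^{-1/2})$ in the first case and that $\Pi(\delta)=o(N^{-1/2})$ in the second. Then*

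$$
\sqrt N(\tilde\theta_0-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\psi_0(W_i)+o_P(1).
$$

### 3.2. A Lower Bound for Every List

Given a list $\phi$ and fitted functions $\bar\eta$, let

$$
\mathcal P(\phi,\bar\eta,\delta)=\{P\in\mathcal P:\ \|\phi_j(\mu_0)-\bar\eta_j\|_{P,2}\le\delta_j,\ j=1,\ldots,k\}.
$$

This is the class over which a guarantee based on error rates must hold. An estimator may depend on the sample and on $\phi$, $\bar\eta$ and $\delta$ in any way.

**Assumption 3.1** (Richness). The set $\Omega$ lies in the convex hull of $d+1$ affinely independent points of $\mathcal R$.

This holds in Example 2.1 with a binary outcome.

**Theorem 3.2** (**Bias Under an Arbitrary Nuisance List**). *Suppose that Assumptions 2.1 and 3.1 hold. There is a constant $c>0$, depending only on $f$, $\Omega$, $\mu^*$ and $L$, with the following property. For every $k\ge1$, every list $\phi$ of length $k$, and every $\delta$, there is a constant fit $\bar\eta$ such that, for every $N$ and every estimator $\hat\theta$,*

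$$
\sup_{P\in\mathcal P(\phi,\bar\eta,\delta)}\max\Big\{\mathrm P_P\big(\hat\theta-\theta(P)\ge c\Lambda(\delta)\big),\ \mathrm P_P\big(\hat\theta-\theta(P)\le-c\Lambda(\delta)\big)\Big\}\ge\frac12 .
\tag{3.1}
$$

If $k<r$, then $\Lambda(\delta)=\delta_1$. In that case nothing improves on the rate obtained by learning $f(\mu_0(X))$ and averaging the fit.

**Corollary 3.1** (**Necessary Rate Conditions**). *Under the same assumptions, let the list and the errors depend on $N$, with $\delta_1\ge N^{-1/2}$. Suppose that, uniformly over $\bar\eta$ and $P\in\mathcal P(\phi,\bar\eta,\delta)$, the Lévy distance between the law of $\sqrt N\{\hat\theta-\theta(P)\}$ and some centered normal law with bounded variance tends to zero. Then $k\ge r$ for large $N$, condition (1.2) holds, and*

$$
\delta_p=o(N^{-1/4}),\qquad(\delta_1\cdots\delta_r)^{1/r}=o(N^{-1/4}).
$$

**Remark 3.1** (Other Features of the Conditional Law). The proof uses only laws for $R$ given $X$ that are supported on the $d+1$ points in Assumption 3.1. Such laws are determined by their means. The bound therefore covers any feature of the conditional law that is Lipschitz on this family, whether or not it is a function of $\mu_0$ in the full model.

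### 3.3. The Best List

Define the risk of the best list of length $k$ by

$$
\mathfrak R_N(\delta)=\inf_\phi\ \sup_{\bar\eta}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(\phi,\bar\eta,\delta)}\mathrm E_P|\hat\theta-\theta(P)|,
$$

where $\bar\eta$ ranges over fits for which the class is nonempty.

**Theorem 3.3** (**Minimax Risk over Lists and Estimators**). *Suppose that Assumptions 2.1 and 3.1 hold and that $\delta_1\ge N^{-1/2}$. Then*

$$
\mathfrak R_N(\delta)\asymp N^{-1/2}+\Lambda(\delta)
$$

*in each of the following cases: (a) $k<r$; (b) $f$ is split; (c) $\Omega$ is the ball $\Omega^*$ of Lemma 2.1, and either $p=r$ or $\delta_r/\delta_1$ is bounded.*

With a common error $\delta$, the best risk on $\Omega^*$ is thus $N^{-1/2}+\delta$ for $k<r$ and $N^{-1/2}+\delta^2$ for $k\ge r$. Since quadratics are split, Theorem 3.2 is sharp for every pair $(r,p)$. We do not determine the exact order for non-split $f$ with an indefinite Hessian and unequal errors. On $\Omega^*$, the proof places it between $N^{-1/2}+\Lambda(\delta)$ and $N^{-1/2}+(\delta_1\wedge\delta_r^2)$.

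The next result says which functions must be learned.

**Theorem 3.4** (**The List Must Determine the Tangent Plane**). *Suppose that Assumptions 2.1 and 3.1 hold. Suppose also that a list $\phi$ takes the same value at two points where $f$ has different tangent planes. Then (3.1) holds with $\delta_1$ in place of $\Lambda(\delta)$, with a constant $c$ that also depends on these two points.*

**Remark 3.2** (Why Lemma 2.1 Is Local). Let $f$ be the distance from the center of a planar annulus $\Omega$, so that $r=1$ everywhere. Any continuous real function takes equal values at some pair of antipodal points, and the gradients of $f$ there are opposite. By Theorem 3.4, one nuisance function does not suffice on the whole annulus.

## 4. Inference in Partially Linear and Interactive Models

### 4.1. Two Functions Suffice

CCDDHNR give two-function scores for the partially linear regression and IV coefficients and for the ATTE. It remains to treat the ATE and the LATE. Let $Z$ be a binary instrument, with $Z=D$ in the case of the ATE. Define

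$$
m_0(X)=\mathrm E[Z\mid X],\qquad\alpha_m=\frac{Z-m(X)}{m(X)\{1-m(X)\}}.
$$

Let $\widetilde Y=Y$ for the ATE and $\widetilde Y=Y-\theta_0D$ for the LATE. Put

$$
\nu_z(X)=\mathrm E[\widetilde Y\mid Z=z,X],\qquad g_0^*=(1-m_0)\nu_1+m_0\nu_0.
$$

For the ATE, use the score (1.1). For the LATE $\theta_0=\mathrm E[\alpha_{m_0}Y]/\mathrm E[\alpha_{m_0}D]$, use

$$
\psi(W;\theta,\eta)=\alpha_m\{Y-\theta D-g(X)\},\qquad\eta=(m,g),\quad\eta_0=(m_0,g_0^*).
\tag{4.1}
$$

**Assumption 4.1** (Regularity Conditions for ATE and LATE). (a) $D,Z\in\{0,1\}$, and $Y$ and $\hat g$ are uniformly bounded. (b) $m_0$ and $\hat m$ take values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. (c) $|\mathrm E[\alpha_{m_0}D]|$ is bounded away from zero. (d) Both fits are consistent in $L^2(P)$, and

$$
\|\hat m-m_0\|_{P,2}\big(\|\hat m-m_0\|_{P,2}+\|\hat g-g_0^*\|_{P,2}\big)=o_P(N^{-1/2}).
$$

**Theorem 4.1** (**DML Inference on ATE and LATE with Two Functions**). *Under Assumption 4.1, the DML estimators based on (1.1) and (4.1) are asymptotically linear. Their influence functions are those of the three-function and five-function estimators in Section 5 of CCDDHNR.*

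When $\hat m$ is the more accurate fit, condition (d) is just the product condition $\delta_1\delta_2=o(N^{-1/2})$.

**Remark 4.1** (Two Regressions Are Enough in Practice). Fit $\hat m$ first. For the LATE, solve (4.1) with $g=0$ to get a preliminary value $\check\theta$. For the ATE, set $\check\theta=0$. Then regress

$$
\frac{(Z-\hat m)^2}{\hat m(1-\hat m)}\,(Y-\check\theta D)
$$

on $X$, using a separate part of the auxiliary sample for each step. At $\hat m=m_0$ and the true $\widetilde Y$, the conditional mean of this variable is $g_0^*$. Its actual conditional mean is therefore within $O_P(\|\hat m-m_0\|_{P,2}+N^{-1/2})$ of $g_0^*$ in $L^2(P)$. A learner that satisfies an oracle inequality thus needs a good approximation only to $g_0^*$.

### 4.2. Two Functions Are Necessary

All five models contain the following submodel. The variables $Z=D$ and $Y$ are binary, and

$$
\mathrm E[D\mid X]=m(X),\qquad\mathrm E[Y\mid D,X]=\ell(X)+\theta\{D-m(X)\},
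\tag{4.2}
$$

with $m(X),\ell(X)\in(1/4,3/4)$ and $|\theta|\le1/8$. In this submodel all five parameters equal $\theta$. We now let the nuisance functions depend on $\theta$ as well, as $\mathrm E[Y-\theta D\mid X]$ does.

**Theorem 4.2** (**The Product Condition Holds in Every Parametrization**). *In model (4.2), let the nuisance functions be $\phi_j(\theta,m(x),\ell(x))$, $j\le k$, where each $\phi_j$ is $L$-Lipschitz. Then (3.1) holds with $\delta_1\delta_2$ in place of $\Lambda(\delta)$, with a constant $c$ that depends only on $L$.*

For $k=1$ the bound is $\delta_1$. Hence, in all five problems, two functions and the condition $\delta_1\delta_2=o(N^{-1/2})$ are necessary in the sense of Corollary 3.1. This remains true even if the treatment effect is known to be constant.

**Remark 4.2** (Which Pair for the ATE). Let $\mu=(m,v_1,v_0)$ be the conditional mean of $(D,DY,(1-D)Y)$. The ATE is the average of $\tau(\mu)=v_1/m-v_0/(1-m)$, and

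$$
\nabla\tau=\Big(-\frac{g^*}{m(1-m)},\ \frac1m,\ -\frac1{1-m}\Big).
$$

By Theorem 3.4, a list that does not determine $(m_0,g_0^*)$ leaves first-order bias. This excludes the two outcome regressions. It also excludes the propensity score paired with either $\mathrm E[Y\mid X]$ or the conditional effect $\tau$.

**Remark 4.3** (A Parameter That Needs Three). Consider $\mathrm E[\tau^2]$, which measures effect heterogeneity. The Hessian of $\tau^2$ is $2\nabla\tau\nabla\tau'+2\tau\nabla^2\tau$. The matrix $\nabla^2\tau$ has one eigenvalue of each sign, and its null vector $(0,m^2,-(1-m)^2)$ has inner product one with $\nabla\tau$. Hence $r=3$ and $p=2$ wherever $\tau\ne0$. Three functions are needed, with $\delta_1\delta_3=o(N^{-1/2})$ and $\delta_2=o(N^{-1/4})$. The list $(m,\tau,g^*)$ attains these conditions through the score $2\tau\alpha_m(Y-g)-\tau^2-\theta$. By identity (A.5) below, its bias is $O(\delta_2^2+\delta_1\delta_3)$.

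## References

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68. arXiv:1608.00060.

Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey and J. M. Robins (2022). Locally robust semiparametric estimation. *Econometrica* 90, 1501–1535.

DeVore, R. A., R. Howard and C. Micchelli (1989). Optimal nonlinear approximation. *Manuscripta Mathematica* 63, 469–478.

Frongillo, R. and I. A. Kash (2021). Elicitation complexity of statistical properties. *Biometrika* 108, 857–879.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13, 178–215.

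Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guillemin, V. and A. Pollack (1974). *Differential Topology*. Prentice-Hall.

Hartman, P. and L. Nirenberg (1959). On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics* 81, 901–920.

Hirano, K., G. W. Imbens and G. Ridder (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71, 1161–1189.

Jin, J. and V. Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Mackey, L., V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Memarian, Y. (2011). On Gromov's waist of the sphere theorem. *Journal of Topology and Analysis* 3, 7–36.

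Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Rotnitzky, A., E. Smucler and J. M. Robins (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42, 458–488.

Young, E. H. and R. D. Shah (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

## Appendix: Proofs of Results

We use two standard facts from topology.

- **Borsuk–Ulam theorem.** A continuous map from a sphere in $\mathbb R^p$ to $\mathbb R^{p-1}$ takes the same value at some pair of antipodal points.
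- **Parity of zeros.** Consider a smooth real vector bundle of rank $n$ over a compact $n$-manifold without boundary. If one smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero. This follows from the homotopy invariance of the mod 2 intersection number with the zero section (Guillemin and Pollack, 1974, Chapter 2).

### A.1. Useful Lemmas

Fix $\phi$ and $\delta$. Call two finitely supported probability measures $\pi_0,\pi_1$ on $\Omega$ an *admissible pair* if they have the same mean and, for some $e\in\mathbb R^k$,

$$
\int(\phi_i-e_i)^2\,d\pi_a\le\tfrac34\delta_i^2,\qquad a=0,1,\quad i\le k.
$$

The *gap* of the pair is $|\int f\,d\pi_1-\int f\,d\pi_0|$.

**Lemma A.1** (Mixtures). *Under Assumptions 2.1 and 3.1, if an admissible pair has gap $\Gamma>0$, then (3.1) holds with $\bar\eta\equiv e$ and with $\Gamma/3$ in place of $c\Lambda(\delta)$.*

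**Proof.** Label the pair so that $\int f\,d\pi_0<\int f\,d\pi_1$, and let $\bar\theta$ be the midpoint of these values. For $y\in\Omega$, let $Q_y$ be the law with mean $y$ on the $d+1$ points in Assumption 3.1. The map $y\mapsto Q_y$ is affine, so $\bar Q=\int Q_y\,d\pi_a(y)$ does not depend on $a$. Let $\bar P$ be the law under which $X$ is uniform and $R\sim\bar Q$ independently of $X$.

Divide the cube into $M$ cells of equal volume. Under prior $a$, attach independent labels $y\sim\pi_a$ to the cells. Keep $X$ uniform, and let $R\sim Q_y$ on a cell with label $y$. If $X_1,\ldots,X_N$ fall in distinct cells, then averaging over the labels makes $R_1,\ldots,R_N$ independent with law $\bar Q$. Thus the prior average of $P^N$ is within $N^2/M$ of $\bar P^N$ in total variation.

By the law of large numbers for the labels, the following two events have prior probability tending to one as $M\to\infty$:

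$$
P\in\mathcal P(\phi,e,\delta),\qquad\Big|\theta(P)-\int f\,d\pi_a\Big|\le\Gamma/6.
$$

Suppose that $\bar P^N(\hat\theta\ge\bar\theta)\ge1/2$, and use prior $0$. On these two events, $\hat\theta\ge\bar\theta$ implies $\hat\theta-\theta(P)\ge\Gamma/3$. Letting $M\to\infty$ with $N$ fixed proves the claim. Otherwise $\bar P^N(\hat\theta\le\bar\theta)\ge1/2$, and we use prior $1$ in the same way. ∎

**Lemma A.2** (Three Points Give an Admissible Pair). *Suppose that the closed ball of radius $\rho$ around $y_0$ lies in $\Omega$, and that $\|\nabla^2f\|\le C_f$ on this ball, with $C_f>0$. Let $\gamma>0$ and $c_0=\min\{1/(4L),\rho/2,\gamma/(2C_f)\}$. Suppose that $y_1,y_2\in\Omega$ and $w\in(0,1/2]$ satisfy*

$$
|f(y_1)-f(y_2)-\nabla f(y_0)'(y_1-y_2)|\ge\gamma|y_1-y_2|,
\tag{A.1}
$$

$$
w\{\phi_i(y_a)-\phi_i(y_0)\}^2\le\delta_i^2/2,\qquad a=1,2,\quad i\le k,
\tag{A.2}
$$

$$
w|y_1-y_2|\le c_0\delta_1 .
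\tag{A.3}
$$

*Then there is an admissible pair with gap at least $\gamma w|y_1-y_2|/2$.*

**Proof.** Put $y_3=y_0+w(y_1-y_2)/(1-w)$. Let $\pi_0$ give masses $1-w$ and $w$ to $y_0$ and $y_1$. Let $\pi_1$ give the same masses to $y_3$ and $y_2$. The two means agree.

By (A.3), $|y_3-y_0|\le2c_0\delta_1\le\rho$, and so $|\phi_i(y_3)-\phi_i(y_0)|\le\delta_i/2$. Together with (A.2), this shows that the pair is admissible with $e=\phi(y_0)$. Expanding $f(y_3)$ around $y_0$ gives

$$
\int f\,d\pi_0-\int f\,d\pi_1=w\{f(y_1)-f(y_2)-\nabla f(y_0)'(y_1-y_2)\}+\xi,
$$

where $|\xi|\le C_fw^2|y_1-y_2|^2\le\gamma w|y_1-y_2|/2$. Now apply (A.1). ∎

The next lemma concerns a binary tree. Fix integers $1\le j\le l$ with $j+l=r+1$, and let $\mathbf e_1,\ldots,\mathbf e_r$ be the standard basis of $\mathbb R^r$. A *node* is a word $\sigma$ in the letters $+$ and $-$, of length $|\sigma|\le j+1$. Its *ancestors* are its proper prefixes. Words of length $j+1$ are *leaves*.

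A *configuration* assigns a unit vector $u_\sigma\in\mathbb R^r$ to every non-leaf node, subject to two rules.

1. If $|\sigma|=i<j$, then $u_\sigma$ lies in $\operatorname{span}(\mathbf e_1,\ldots,\mathbf e_{l+i})$ and is orthogonal to the vectors of its ancestors.
2. If $|\sigma|=j$, then $u_\sigma$ lies in the span of the vectors of its ancestors.

Given $r\times r$ matrices $M_0,\ldots,M_j$, a configuration determines points by

$$
x_\emptyset=0,\qquad x_{\sigma\pm}=x_\sigma\pm M_{|\sigma|}u_\sigma .
$$

**Lemma A.3** (Borsuk–Ulam Theorem on a Tree). *Let $\Phi$ be a continuous map into $\mathbb R^{l-1}$, defined on a ball that contains all possible leaf points. Then some configuration has both of the following properties:*

*(a) each of the first $j-1$ components of $\Phi$ is constant over the leaf points;*

*(b) $\Phi(x_{\sigma+})+\Phi(x_{\sigma-})$ is the same for all $\sigma$ of length $j$.*

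**Proof.** We proceed in three steps.

**Step 1.** (The Manifold and the Group). Under rule 1, $u_\sigma$ ranges over the unit sphere of an $l$-dimensional space, since its $i$ ancestors are orthonormal and lie in $\operatorname{span}(\mathbf e_1,\ldots,\mathbf e_{l+i})$. Under rule 2, it ranges over the unit sphere of a $j$-dimensional space. The set $\mathcal M$ of configurations is therefore an iterated sphere bundle, and hence a compact smooth manifold without boundary.

Let $V$ be the direct sum of one copy of $\mathbb R^{l-1}$ for each node of length below $j$ and one copy of $\mathbb R^{j-1}$ for each node of length $j$. Then $\dim V=\dim\mathcal M$.

Let $G$ be the automorphism group of the rooted tree. Its order is $2^I$, where $I$ is the number of non-leaf nodes. For $g\in G$, put $s(g,\sigma)=1$ if $g(\sigma+)=(g\sigma)+$, and $s(g,\sigma)=-1$ otherwise. The formula

$$
(g\cdot z)_{g\sigma}=s(g,\sigma)\,z_\sigma
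$$

defines a smooth action on $\mathcal M$ and a linear action on $V$.

The action on $\mathcal M$ is free. Indeed, if $g$ is not the identity, take a shortest $\sigma$ with $s(g,\sigma)=-1$. Then $g\sigma=\sigma$, and $g$ reverses $u_\sigma$. Equivariant maps $\mathcal M\to V$ are thus the sections of the vector bundle $(\mathcal M\times V)/G$ over the manifold $\mathcal M/G$. The rank of this bundle equals the dimension of its base.

**Step 2.** (A Section with One Zero). Define an equivariant map as follows. At a node of length below $j$, take coordinates $1,\ldots,l-1$ of $u_\sigma$. At a node of length $j$, take coordinates $l,\ldots,r-1$.

By induction on the length, this map vanishes exactly when $u_\sigma=\pm\mathbf e_{l+|\sigma|}$ for $|\sigma|<j$ and $u_\sigma=\pm\mathbf e_r$ for $|\sigma|=j$. There are $2^I$ such configurations, so they form a single orbit.

To check nondegeneracy, take a tangent vector $(\dot u_\sigma)$ at a zero that is annihilated by the differential. Suppose that $\dot u$ vanishes at all ancestors of $\sigma$. Then $\dot u_\sigma$ lies in $\operatorname{span}(\mathbf e_1,\ldots,\mathbf e_{l-1})$ if $|\sigma|<j$, and in $\operatorname{span}(\mathbf e_l,\ldots,\mathbf e_{r-1})$ if $|\sigma|=j$. These are exactly the coordinates recorded by the map, so $\dot u_\sigma=0$. By induction, the differential is injective.

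The corresponding section has exactly one zero, and this zero is nondegenerate. By the parity of zeros, every continuous equivariant map $\mathcal M\to V$ vanishes somewhere.

**Step 3.** (Application to $\Phi$). Let $\bar\Phi_\sigma$ be the average of $\Phi$ over the leaf points whose words begin with $\sigma$. Map a configuration to the family of differences $\bar\Phi_{\sigma+}-\bar\Phi_{\sigma-}$, keeping only the first $j-1$ components when $|\sigma|=j$.

Induction on the length shows that $x_{g\sigma}(g\cdot u)=x_\sigma(u)$, so this map is equivariant. By Step 2 it has a zero. At a zero, $\bar\Phi_\sigma=\bar\Phi_\emptyset$ for every $\sigma$ of length at most $j$, which gives (b). The equations at length $j$ then give (a). ∎

### A.2. Proof of Lemma 2.1

Choose orthogonal coordinates $\mu=(u,v)$, with $u\in\mathbb R^r$, such that $f_{uu}(\mu^*)$ is invertible. By the inverse function theorem, $(u,v)\mapsto(f_u(u,v),v)$ maps a neighborhood of $\mu^*$ onto a product of open balls $\mathcal A\times\mathcal V$. We take this neighborhood small enough that the Hessian has rank $r$ on it. Write the twice continuously differentiable inverse as $u=u(a,v)$, and define

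$$
F(a,v)=f(u(a,v),v)-a'u(a,v).
$$

Then $F_a=-u(a,v)$ and $F_v=f_v$. Consequently

$$
F_{vv}=f_{vv}-f_{vu}f_{uu}^{-1}f_{uv}=0,
$$

because the full Hessian has the same rank as $f_{uu}$. Hence $F$ is affine in $v$.

Put $\phi(\mu)=f_u(\mu)$ and $S(\mu,a)=a'u+F(a,v)$, extended affinely in $\mu$ to all of $\mathbb R^d$. At $a=\phi(\mu)$ we have

$$
S=f(\mu),\qquad\partial_aS=u-u(a,v)=0,\qquad\partial_a^2S=-f_{uu}^{-1}.
$$

Let $T\subset\mathcal A$ be a closed ball around $\phi(\mu^*)$. Let $\Omega^*$ be an open ball around $\mu^*$ whose closure lies in the neighborhood above and is mapped into $T$ by $\phi$. Taylor's theorem in $a$ gives (2.1). ∎

### A.3. Proof of Lemma 2.2

Use (2.2) to define $f(\tilde u,v)$, and put $\Delta=u-\tilde u$. For $i>q$ we have $\partial_if(\tilde u,v)=\partial_ib_0(\tilde u)$. Therefore

$$
S(\mu,a)-f(\mu)=\big[f(\tilde u,v)+\nabla_uf(\tilde u,v)'\Delta-f(u,v)\big]+\sum_{i\le q}\{\tilde h_i-\partial_if(\tilde u,v)\}\Delta_i .
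$$

Since $U$ is compact and convex and $v$ is bounded, the bracket is $O(|\Delta|^2)$. For the same reason, $\partial_if(\tilde u,v)=h_i(\mu)+O(|\Delta|)$. ∎

### A.4. Proof of Theorem 3.1

Both scores are Lipschitz in $\eta(X)$. Fix a fold and condition on the data outside it, on the event that the error bounds hold. The fold average of $\psi(W;\theta_0,\hat\eta)-\psi(W;\theta_0,\eta_0)$ then has variance $O(\delta_r^2/N)=o(1/N)$.

Its mean is $O(\delta_r^2)$ under Lemma 2.1. Under Lemma 2.2, the Cauchy–Schwarz inequality bounds the mean by

$$
C\delta_p^2+\sum_{i\le q}\delta_i\delta_{r+1-i}=O(\Pi(\delta)).
$$

By Chebyshev's inequality, the fold average is $o_P(N^{-1/2})$ in either case. Summing over the folds and using $\psi(W;\theta_0,\eta_0)=\psi_0(W)$ proves the theorem. ∎

### A.5. Proof of Theorem 3.2

By Lemma A.1, it suffices to construct an admissible pair with gap at least a constant times $\Lambda(\delta)$. The construction does not use Assumption 3.1. If $k<r$, append zero components to $\phi$ so that it has length $r$.

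**Step 1.** (Normalization). Translate so that $\mu^*=0$. All points below lie in the range of $\nabla^2f(0)$. We identify this range with $\mathbb R^r$ through an orthonormal basis and restrict $f$ to it. Let $H$ be the restricted Hessian at zero, which is invertible. Put

$$
\lambda=\|H^{-1}\|,\qquad\kappa=\frac1{8\sqrt r}.
$$

Choose $\rho>0$ such that the closed ball of radius $3\rho$ in $\mathbb R^d$ lies in $\Omega$, and such that $\|\nabla^2f-\nabla^2f(0)\|\le\kappa/\lambda$ on this ball. Put

$$
\gamma=\frac{\rho\kappa^r}{\lambda\sqrt r}.
$$

Lemma A.2 now applies, with a common $c_0$, to every $y_0$ with $|y_0|\le2\rho$.

**Step 2.** (Selecting Three Leaves). Fix $j\le l$ with $j+l=r+1$, and fix $0<t\le\rho\kappa^r/\lambda$. Apply Lemma A.3 to $\Phi=(\phi_1,\ldots,\phi_{l-1})$, with

$$
M_i=\rho\kappa^i\,\mathrm{Id}\quad(i<j),\qquad M_j=tH^{-1}.
$$

All leaf points have norm at most $2\rho$. A leaf point lies within $2\rho\kappa^i$ of the point of its ancestor of length $i$. Sibling leaf points are at distance at most $2\lambda t$. Hence, for any two leaf points $y$ and $\tilde y$, properties (a) and (b) give

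$$
|\phi_i(y)-\phi_i(\tilde y)|\le
\begin{cases}
0,& i<j,\\
2L\lambda t,& j\le i<l,\\
4L\rho,& i\ge l.
\end{cases}
\tag{A.4}
$$

Take any node $\sigma$ of length $j$. Let $u=u_\sigma$, $y_1=x_{\sigma+}$ and $y_2=x_{\sigma-}$, so that $y_1-y_2=2tH^{-1}u$. The vectors $u^{(0)},\ldots,u^{(j-1)}$ of the ancestors of $\sigma$ are orthonormal, and $u$ is a unit vector in their span. Thus $|u'u^{(i)}|\ge r^{-1/2}$ for some $i<j$. Let $y_0$ be any leaf point whose path separates from the path to $\sigma$ at the ancestor of length $i$.

**Step 3.** (Verifying (A.1)). For every $y$ on the segment from $y_2$ to $y_1$,

$$
y-y_0=\pm2\rho\kappa^iu^{(i)}+\xi,\qquad|\xi|\le4\rho\kappa^{i+1},
$$

with the same sign along the segment. In particular, $|y-y_0|\le4\rho\kappa^i$. By the choice of $\rho$,

$$
\nabla f(y)-\nabla f(y_0)=H(y-y_0)+\zeta,\qquad|\zeta|\le4\rho\kappa^{i+1}/\lambda.
$$

It follows that

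$$
\Big|\{\nabla f(y)-\nabla f(y_0)\}'H^{-1}u\mp2\rho\kappa^i\,u'u^{(i)}\Big|\le8\rho\kappa^{i+1}=\rho\kappa^i/\sqrt r.
$$

So $\{\nabla f(y)-\nabla f(y_0)\}'H^{-1}u$ has constant sign along the segment, and its absolute value is at least $\rho\kappa^r/\sqrt r$. Integrating along the segment shows that the left side of (A.1) is at least $2t\rho\kappa^r/\sqrt r$. Since $|y_1-y_2|\le2\lambda t$, condition (A.1) holds.

**Step 4.** (The Product Terms). For a small constant $c_1>0$, choose

$$
w=c_1\delta_l^2,\qquad t=c_1\min\{\delta_j/\delta_l,\ \delta_1/\delta_l^2\}.
$$

Because $\delta_j\le\delta_l\le1$, we have $w\le c_1$ and $t\le c_1$, so both are in the permitted ranges. Moreover,

$$
wt^2\le c_1^3\delta_j^2,\qquad w\le c_1\delta_l^2,\qquad wt=c_1^2(\delta_j\delta_l\wedge\delta_1).
$$

By (A.4), the first two bounds give (A.2) for small $c_1$. The last identity gives (A.3). The required size of $c_1$ depends only on $f$, $\rho$ and $L$. Since $|y_1-y_2|\ge2t/\|H\|$, Lemma A.2 yields an admissible pair with gap at least a constant times $\delta_1\wedge\delta_j\delta_l$.

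**Step 5.** (The Square Term). Consider the span of $p$ eigenvectors of $H$ whose eigenvalues have the same sign. Apply the Borsuk–Ulam theorem to $(\phi_1,\ldots,\phi_{p-1})$ on the sphere of radius $\rho$ in this span. We obtain points $y_0$ and $y_1=-y_0$ at which these $p-1$ functions agree. Put $y_2=y_0$.

By Taylor's theorem, the left side of (A.1) is at least

$$
\frac{1-\kappa}{2\lambda}|y_1-y_0|^2=\frac{(1-\kappa)\rho}{\lambda}|y_1-y_2|\ge\gamma|y_1-y_2|.
$$

Choose $w=c_1(\delta_p^2\wedge\delta_1)$. For small $c_1$, conditions (A.2) and (A.3) hold. Lemma A.2 yields a gap of at least a constant times $\delta_1\wedge\delta_p^2$.

Finally, $\Lambda(\delta)$ is the largest of $\delta_1\wedge\delta_p^2$ and the quantities $\delta_1\wedge\delta_j\delta_l$ in Step 4. Take the pair that corresponds to the largest one. ∎

### A.6. Proof of Corollary 3.1

Suppose that $c\sqrt N\Lambda(\delta)\ge2\epsilon>0$ along a subsequence. Let $C^2$ bound the variances of the approximating normal laws, and let $\mathcal N$ be a standard normal variable. Along the subsequence, both probabilities in (3.1) are at most $\mathrm P(\mathcal N>\epsilon/C)+o(1)$, uniformly in $P$. This is eventually below $1/2$, a contradiction.

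Hence $\Lambda(\delta)=o(N^{-1/2})$. Since $\delta_1\ge N^{-1/2}$, it follows that $\Pi(\delta)=o(N^{-1/2})$. This gives (1.2) and the bound on $\delta_p$. It also excludes $\delta_r=1$ for large $N$, so $k\ge r$. Multiplying (1.2) over $j$ gives the bound on the geometric mean. ∎

### A.7. Proof of Theorem 3.3

**Step 1.** (Lower Bound). Theorem 3.2 gives $\mathfrak R_N(\delta)\ge c\Lambda(\delta)/2$.

For the term $N^{-1/2}$, choose $y\in\Omega$ with $\nabla f(y)\ne0$, which exists because $r\ge1$. Let $X$ be uniform and independent of $R$. Compare $R\sim Q_y$ with $R\sim Q_{\tilde y}$, where $\tilde y=y+c_1N^{-1/2}\nabla f(y)$. For small $c_1$, both laws belong to $\mathcal P(\phi,\phi(y),\delta)$, because $\delta_1\ge N^{-1/2}$.

The law $Q_y$ gives positive mass to all $d+1$ points, so the chi-square divergence per observation is $O(c_1^2/N)$. The two targets differ by a quantity of order $N^{-1/2}$. Le Cam's two-point bound gives $\mathfrak R_N(\delta)\gtrsim N^{-1/2}$.

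**Step 2.** (Upper Bound). Rescaling a list to make it $L$-Lipschitz changes only constants, and unused components may be set to zero.

With $\phi_1=f$, truncate $\bar\eta_1$ to an interval containing the range of $f$ and average it over the sample. This estimator has risk $O(N^{-1/2}+\delta_1)$, which proves case (a).

For $k\ge r$, use the list of Lemma 2.1 or Lemma 2.2. Project $\bar\eta(x)$ onto the convex set $T$ in the norm $(\sum_{j\le r}a_j^2/\delta_j^2)^{1/2}$, and call the result $\tilde\eta(x)$. The projection is a contraction that fixes $\eta_0(x)$, so $\|\tilde\eta_j-\eta_{0j}\|_{P,2}\le\sqrt r\,\delta_j$ for each $j\le r$.

The sample average of $S(R,\tilde\eta(X))$ has variance $O(1/N)$. Its bias is $O(\delta_r^2)$ under Lemma 2.1 and $O(\Pi(\delta))$ under Lemma 2.2. Choosing the better of this construction and the preceding one proves (b). It also proves (c), where $\delta_r^2\asymp\Pi(\delta)$. ∎

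### A.8. Proof of Theorem 3.4

Let $y$ and $y_0$ be the two points, so that $\phi(y)=\phi(y_0)$.

Suppose first that $\nabla f(y)\ne\nabla f(y_0)$, and let $\xi$ be the unit vector in the direction of $\nabla f(y)-\nabla f(y_0)$. Take

$$
y_2=y,\qquad y_1=y+c_1\delta_1\xi,\qquad w=1/2.
$$

For small $c_1$, conditions (A.1)–(A.3) hold with $\gamma=|\nabla f(y)-\nabla f(y_0)|/2$.

If the gradients agree, then $f(y)-f(y_0)-\nabla f(y_0)'(y-y_0)\ne0$, because the tangent planes differ. Take $y_1=y$, $y_2=y_0$ and $w=c_1\delta_1$. Then (A.1) holds for some $\gamma>0$, the left side of (A.2) is zero, and (A.3) holds for small $c_1$.

In both cases, Lemma A.2 gives a gap of at least a constant times $\delta_1$. Lemma A.1 completes the proof. ∎

### A.9. Proof of Theorem 4.1

For any $\eta=(m,g)$,

$$
\mathrm E[\alpha_m(\widetilde Y-g)\mid X]=\frac{m_0}{m}(\nu_1-g)-\frac{1-m_0}{1-m}(\nu_0-g).
$$

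Subtract $\nu_1-\nu_0$, and use $(1-m)\nu_1+m\nu_0=g_0^*+(m_0-m)(\nu_1-\nu_0)$. This gives

$$
\mathrm E[\alpha_m(\widetilde Y-g)\mid X]-(\nu_1-\nu_0)=\frac{m_0-m}{m(1-m)}\big\{g_0^*-g+(m_0-m)(\nu_1-\nu_0)\big\}.
\tag{A.5}
$$

The mean of $\nu_1-\nu_0$ is $\theta_0$ for the ATE and zero for the LATE. In both cases, $\mathrm E\psi(W;\theta_0,\eta)$ is therefore the mean of the right side of (A.5). At $\eta=\hat\eta$, this is $o_P(N^{-1/2})$ by Assumption 4.1 and the Cauchy–Schwarz inequality.

Both scores are Lipschitz in $\eta(X)$. As in Section A.4, their cross-fitted averages at $\theta_0$ equal the averages of $\psi(W_i;\theta_0,\eta_0)$ up to $o_P(N^{-1/2})$. This proves asymptotic linearity for the ATE. For the LATE, $\tilde\theta_0-\theta_0$ is that cross-fitted average divided by the cross-fitted average of $\alpha_{\hat m}D$. The denominator equals $\mathrm E[\alpha_{m_0}D]+o_P(1)$.

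Finally, checking the cases $Z=1$ and $Z=0$ shows that

$$
\alpha_{m_0}(\widetilde Y-g_0^*)=\nu_1-\nu_0+\frac{Z(\widetilde Y-\nu_1)}{m_0}-\frac{(1-Z)(\widetilde Y-\nu_0)}{1-m_0}.
$$

Thus our scores agree with the usual ATE and LATE scores at the true parameter values, and they have the same Jacobians in $\theta$. ∎

### A.10. Proof of Theorem 4.2

In model (4.2),

$$
\mathrm E[DY\mid X]=m\ell+\theta m(1-m).
$$

The conditional law of $(D,Y)$ is an affine function of $(m,\ell,\mathrm E[DY\mid X])$.

Apply the construction in Section A.5 to $f(m,\ell)=m\ell$ on $(1/4,3/4)^2$ and to the list $\phi(0,\cdot,\cdot)$. Here $r=2$, $p=1$ and $\Lambda(\delta)=\delta_1\delta_2$. We obtain an admissible pair $\pi_0,\pi_1$, with center $e$ and gap at least a constant times $\delta_1\delta_2$. Replacing $\pi_1$ by a mixture of $\pi_0$ and $\pi_1$ preserves admissibility. We may therefore make the gap equal to $c_1\delta_1\delta_2$, for any sufficiently small $c_1>0$.

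Define

$$
\theta_1=\frac{\int m\ell\,d\pi_0-\int m\ell\,d\pi_1}{\int m(1-m)\,d\pi_1}.
$$

Since $3/16<m(1-m)\le1/4$, we have $4c_1\delta_1\delta_2\le|\theta_1|\le6c_1\delta_1\delta_2$. Choose $c_1$, depending only on $L$, so that $|\theta_1|\le1/8$ and $L|\theta_1|\le\delta_1/10$. Then, for each $i$,

$$
\|\phi_i(\theta_1,\cdot,\cdot)-e_i\|_{L^2(\pi_1)}\le\tfrac{\sqrt3}{2}\delta_i+\tfrac1{10}\delta_1<\delta_i .
$$

Consider the model with $\theta=0$ and $(m,\ell)\sim\pi_0$, and the model with $\theta=\theta_1$ and $(m,\ell)\sim\pi_1$. By the definition of $\theta_1$, they give the same average values of $m$, $\ell$ and $\mathrm E[DY\mid X]$. Hence they give the same mixed law of $(D,Y)$.

The proof of Lemma A.1 now applies to these two priors. Their targets are exactly $0$ and $\theta_1$, which differ by at least $4c_1\delta_1\delta_2$. ∎
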